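# Non-Elementary Convergence Time of EM Learning for Parameterized Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kameya and Sato showed that tabulation makes one EM iteration for a PRISM program linear in the size of its support graphs. We ask what a whole run costs, and show that no elementary bound exists. This holds already for a mixture of two Markov chains, where each observed goal has two explanations. On data of size polynomial in $n$, with constant probability over a random start, EM keeps a loss of at least $1/2$ bit per letter for a number of iterations given by a tower of $n$ twos, and later reduces it to at most $1/n$. Predicting the limiting loss from a given start is TOWER-hard. Whether random restarts near the uniform parameters can ever reach a good fit is undecidable. The results also hold for the Baum-Welch and Inside-Outside algorithms.

## 1 Introduction

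The *graphical EM algorithm* of Kameya and Sato [11, 17] learns the parameters of a PRISM program from *support graphs*, finite acyclic structures that store the explanations of the observed goals. One iteration is as cheap as one of the Baum-Welch algorithm [5] for hidden Markov models (HMMs), or of the Inside-Outside algorithm [3] for probabilistic context-free grammars (PCFGs). Whether *learning* is efficient also depends on the number of iterations, which that analysis leaves open.

In this paper, we prove three results under the assumptions of [11]. First, EM may need a tower of exponentials of iterations to reach an almost perfect fit that it does eventually reach (Theorem 1). Second, no algorithm of elementary running time can predict its outcome (Theorem 2). Third, the success of random restarts is undecidable (Theorem 3). All three concern EM in exact arithmetic, on a model with one hidden bit per observation.

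Sec. 2 reviews earlier work and Sec. 3 introduces the model. Sec. 4 shows that EM simulates a class of piecewise linear recurrences, from which Sec. 5 derives the theorems. Sec. 6 concludes. We put $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$. A function is *elementary* if it is computable in time bounded by a tower of exponentials of fixed height.

## 2 Background

### 2.1 Analytic approach and worst-case approach

Earlier studies of EM and its relatives are of two types. The *analytic approach* treats EM as a dynamical system. The likelihood never decreases [5, 9], and under regularity conditions the limit points are stationary [20]. For Gaussian mixtures, Jin et al. showed that random starts can lead to bad critical points with high probability [10]. Balanov and Bendory recently exhibited a saddle point at which the escape time of linearized population EM is exponential in the squared separation of the components [4].

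The *worst-case approach* measures cost against the size of the input. Abe and Warmuth proved hardness of maximum likelihood estimation for probabilistic automata [1]. The $k$-means method, a hard-assignment relative of EM, can take exponentially many iterations [19], and Roughgarden and Wang showed that computing its outcome is PSPACE-complete [16]. For ascent dynamics in potential games, Anagnostides et al. obtained an exponential lower bound for multiplicative weights and a doubly exponential one for fictitious play [2].

### 2.2 Limitations and problems

All these lower bounds are elementary. For hard-assignment methods they must be, since there are only exponentially many assignments. Hardness of maximum likelihood estimation cannot give more either, because comparing the maximum with a threshold is in PSPACE [7].

EM has real-valued states, and iterated piecewise linear maps on real states can simulate Turing machines [12]. Such simulations rely on feedback among the coordinates, which is hard to reconcile with a monotone likelihood. Moreover, EM reestimates every parameter, so none is available as a fixed constant of a construction.

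### 2.3 The idea of the construction

We compute with expected counts that tend to zero. They hardly affect the likelihood, but the M-step normalizes them, so their ratios still matter. Their logarithms obey max-plus recurrences, as in the tropical view of statistical models [15]. We arrange the counts in levels, each much smaller than the preceding one. A level can then read the earlier levels without disturbing them.

The resulting system has no feedback between levels, but it can evaluate arithmetic terms. By the basis theorems of Mazzanti and Marchenkov [13, 14], such terms express every elementary function. A random start supplies in addition one arbitrarily large integer, a resource whose power is known from arithmetic models of computation [6]. When the computation accepts, one small count grows back and the likelihood jumps.

## 3 Two-chain programs

**Definition 1.** *A* two-chain program *has a finite alphabet $\Sigma$ containing a letter $\mathtt s$, a switch* `chain` *with values $\{0,1\}$, and switches* `tr(`$c,x$`)` *with values $V_{c,x}\subseteq\Sigma\cup\{\mathtt{end}\}$, for $c\in\{0,1\}$ and $x\in\Sigma$. It draws $c$, and then runs the Markov chain* `tr(`$c,\cdot$`)` *from $\mathtt s$ until* `end`, *which must be reachable from every letter. The program is* full *if every $V_{c,x}$ is $\Sigma\cup\{\mathtt{end}\}$.*

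### 3.1 The program and its EM algorithm

Apart from declarations, the PRISM program has three clauses.

```
(1) str([s|Xs]):- msw(chain,0,C), rest(1,C,s,Xs).
(2) rest(T,C,X,[]):- msw(tr(C,X),T,end).
(3) rest(T,C,X,[Y|Ys]):- msw(tr(C,X),T,Y), Y\==end,
                         T1 is T+1, rest(T1,C,Y,Ys).
```

It meets the finite support, exclusiveness, uniqueness, acyclic support and independent support conditions of [11]. A string $w=x_1\cdots x_k$ has at most two explanations. Each consists of $k+1$ *draws*, and their probabilities are

$$P_c(w)=\theta(c)\,\theta_c(x_1,x_2)\cdots\theta_c(x_{k-1},x_k)\,\theta_c(x_k,\mathtt{end}),\qquad c=0,1.$$

The *odds* of $w$ are $P_1(w)/P_0(w)$, and its *responsibility* is $r(w)=P_1(w)/(P_0(w)+P_1(w))$. In the E-step, each draw of $w$ adds $r(w)$ to its count in chain 1 and $1-r(w)$ to its count in chain 0. The M-step normalizes the counts of each switch. Switches that the data never use are left unchanged.

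These are also the Baum-Welch iterates for the HMM whose state $(c,x)$ emits $x$, with an absorbing state that emits `end`. They are likewise the Inside-Outside iterates for the corresponding regular grammar.

Let $\mathcal G$ be a list of strings with $\|\mathcal G\|$ letters in total, repetitions written out. The *loss* is

$$\mathcal L(\boldsymbol\theta)=-\frac1{\|\mathcal G\|}\sum_{w\in\mathcal G}\log_2\bigl(P_0(w)+P_1(w)\bigr)\ \ge 0.$$

It is non-increasing along the iterates $\boldsymbol\theta^{(0)},\boldsymbol\theta^{(1)},\dots$, and we write $\mathcal L_\infty$ for its limit.

### 3.2 Further definitions

A *random start* draws the parameters of each switch independently and uniformly from its simplex. For $0<\rho\le1/2$, the set $\Theta_\rho$ of *nearly uniform starts* consists of those in which every switch with $k$ values has all its parameters in $[(1-\rho)/k,(1+\rho)/k]$. We write $[E]$ for the truth value, 0 or 1, of a condition $E$.

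**Definition 2.** *A* cascade *is a list $F_1,\dots,F_J$ of nonempty finite sets of integer affine forms. Each $\ell\in F_j$ has the shape $a_0+\sum_{i\le j}a_iz_i$ with $a_j\ge1$, and $F_1=\{8z_1\}$. A $\delta$-run with* kick *$\kappa$ is a sequence $z(t)\in\mathbb R^J$ such that, for all $j$ and $t\ge0$,*

$$|z_j(0)|\le\delta,\qquad \Bigl|z_j(t+1)-\max_{\ell\in F_j}\ell(z(t))-\kappa\,[j=1,t=0]\Bigr|\le\delta(t+1).$$

## 4 Learning two-chain programs

Fix a cascade, a number $\delta\in(0,1)$ and an integer $n\ge1$. We construct data on which EM performs a $\delta$-run, and on which the loss reveals the behavior of $z_J$.

### 4.1 Observed data

Let $\Lambda\ge8$ be an integer bounding $\sum_{i\ge0}|a_i|$ for all forms. Put $K=12\Lambda$ and $M=2J+3$. Let $b$ be a large integer and $L=b^4$. The alphabet has $J+40n$ letters, among them $\mathtt s,\mathtt h,\mathtt d,\mathtt e,\mathtt f,\mathtt o,\mathtt q_0,\dots,\mathtt q_J$.

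The *block* $\langle x,k\rangle=x^{k+1}\mathtt s$, placed after an $\mathtt s$, enters $x$, loops $k$ times and returns to $\mathtt s$. We name some blocks and assign them weights, where $1\le j\le J$:

| name | $H$ | $D$ | $A_0$ | $A_j$ | $B_j$ | $C_j$ | $O_k$ |
|---|---|---|---|---|---|---|---|
| block | $\langle\mathtt h,b\rangle$ | $\langle\mathtt d,b\rangle$ | $\langle\mathtt q_0,0\rangle$ | $\langle\mathtt q_j,0\rangle$ | $\langle\mathtt q_j,1\rangle$ | $\langle\mathtt q_j,2\rangle$ | $\langle\mathtt o,k\rangle$ |
| weight | $0$ | $0$ | $1$ | $2j$ | $2j+1$ | $2j+2$ | $k$ |

For a concatenation $w$ of blocks with total weight $\mathrm{wt}(w)$, define a string of *level* $m$ by

$$W(w;m,a)=\mathtt s\,w\,H^{mK-a}A_0^{\,mK-\mathrm{wt}(w)}.$$

The data contain the following *work strings*. All their padding exponents are positive.

- The *clock* $W(\text{empty};1,0)$.
- For each $j$ and each $\ell\in F_j$, the string $w_\ell=W\bigl(\prod_{a_i>0}A_i^{a_i}\prod_{a_i<0}C_i^{-a_i};\,2j,\,a_0\bigr)$, with products over $i\ge1$. For $j=1$, one $H$ is replaced by $D$.
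- For each $j$, the string $W(B_j;2j+1,0)$.
- The *gates*: $60K$ copies of $G_0=W(O_0;M,0)$, and one copy each of $G_1=W(O_1;M+1,0)$ and $G_2=W(O_{2K}A_J;M+1,-2)$.

There are four more strings: the *target* $w_*=\mathtt s\,O_L$, the *coin* $\mathtt s\langle\mathtt d,b^2\rangle$, and the two *anchors*

$$w_1=\mathtt s\,\langle\mathtt e,b^3\rangle^2\langle\mathtt h,1\rangle^{b^2}\langle\mathtt d,1\rangle^{b^2},\qquad
w_0=\mathtt s\ \mathtt f(\mathtt{of})^L\mathtt s\ \mathtt{fs}\ O_1\,D\,B_1\cdots B_J\,(HA_0)^{(M+2)K}.$$

The target and $w_0$ make conflicting demands on the letter $\mathtt o$. They can both be fitted well only by different chains.

Let $S$ be $|\Sigma|$ plus the number of draws that the data would have for $b=1$. We take $b\ge(S/\delta)^C$ for a large absolute constant $C$, and use this freely in inequalities. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Call a draw *short* unless it is a loop at $\mathtt h$, $\mathtt d$ or $\mathtt e$, a loop of the target, or a step between $\mathtt f$ and $\mathtt o$. Outside $w_1$ there are at most $S$ short draws. The blocks $H$ and $D$ contain at most $Sb$ loops altogether, and $\|\mathcal G\|=3L+O(b^3)$.

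We use either the full program or the *pruned* program, which differs from it only in

$$V_{1,\mathtt h}=\{\mathtt h,\mathtt s\},\quad V_{1,\mathtt e}=\{\mathtt e,\mathtt s\},\quad V_{0,\mathtt o}=\{\mathtt o,\mathtt f,\mathtt s\},\quad V_{0,\mathtt f}=\{\mathtt o,\mathtt s\}.$$

In both, every observed string has two explanations.

**Definition 3.** *A start is* admissible *if all its parameters are at least $|\Sigma|^{-4}$ and*

$$\theta_1(x,y)\ge3\theta_0(x,y)\ \text{ for } xy=\mathtt{hh},\mathtt{ee},\qquad
\theta_0(x,y)\ge3\theta_1(x,y)\ \text{ for } xy=\mathtt{oo},\mathtt{of},\mathtt{fo}.$$

Admissible starts are common. A random start has at most $3|\Sigma|^2$ parameters, each of density at most $|\Sigma|$. So the lower bound fails with probability at most $3/|\Sigma|$.

In the full program, the ten parameters in Definition 3, multiplied by $|\Sigma|$, converge in law to independent exponential variables as $|\Sigma|\to\infty$. A random start is therefore admissible with probability $4^{-5}+o(1)$.

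In the pruned program, the favored parameter of each inequality has density at most 2, and the other has mean $1/(|\Sigma|+1)$. Each inequality thus fails with probability at most $6/|\Sigma|$, and a random start is admissible with probability at least $1-33/|\Sigma|\ge1-1/n$. Every point of $\Theta_\rho$ is also admissible for this program, since $1/6\ge4.5/(|\Sigma|+1)$.

### 4.2 The anchors

Fix an admissible start, and let $r_t$ denote responsibilities under $\boldsymbol\theta^{(t)}$. They lie strictly between 0 and 1 and depend continuously on the start. *Stage $t$* consists of the counts formed from $r_t$ and the resulting parameters $\boldsymbol\theta^{(t+1)}$. Thus the odds at stage $t$ determine $r_{t+1}$.

Under $\boldsymbol\theta^{(0)}$, a work string without $D$ has odds at least $3^b|\Sigma|^{-4S}$, and the target has odds at most $3^{-L}|\Sigma|^{4S}$. Hence

$$r_0(w)\ge\tfrac12\ \text{ for work strings without }D,\qquad r_0(w_*)\le1/L.\tag{1}$$

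We claim that, for all $t$,

$$r_t(w_0)\le4^{-L},\qquad 1-r_t(w_1)\le2^{-b^3}.\tag{2}$$

For $t=0$, the odds of $w_0$ are at most $9^{-L}|\Sigma|^{4S(b+1)}$, and those of $w_1$ are at least $9^{b^3}|\Sigma|^{-O(b^2)}$. This suffices.

Assume Eq. 2 for $t$ and consider stage $t$. Each draw of $w_c$ has count at least $1/2$ in chain $c$, and so has probability at least $b^{-5}$ there. Counting loops and exits at $\mathtt h$ and $\mathtt d$ gives, with $r=r_t(\text{coin})$,

$$\theta_0(\mathtt h,\mathtt h),\ \theta_0(\mathtt d,\mathtt d)=1-O(S/b),\quad
\theta_1(\mathtt h,\mathtt h)=\tfrac12+O(S/b),\quad
\theta_1(\mathtt d,\mathtt d)=\tfrac{1+r}{2+r}+O(S/b).\tag{3}$$

Also $\theta_1(\mathtt e,\mathtt e)=b^3/(b^3+1)$, $\theta_0(\mathtt f,\mathtt o)=L/(L+2)$ and $\theta_0(\mathtt o,\mathtt f)\ge0.45$. It follows that

$$P_1(w_1)\ge b^{-O(b^2)}\ge2^{-b^3},\qquad P_0(w_0)\ge0.4^L\,b^{-O(S^2)}\ge4^{-L}.$$

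The step from $\mathtt s$ to $\mathtt e$ occurs twice in $w_1$ and nowhere else. The same holds for the step from $\mathtt s$ to $\mathtt f$ and $w_0$. The total count at $\mathtt s$ is at least 2 in each chain. Therefore

$$P_0(w_1)\le\theta_0(\mathtt s,\mathtt e)^2\le4^{-b^3},\qquad P_1(w_0)\le\theta_1(\mathtt s,\mathtt f)^2\le16^{-L},$$

which proves Eq. 2 for $t+1$.

By Eq. 3, the coin has odds at most $0.7^{b^2}2^{O(Sb)}$ at every stage. So $r_t(\text{coin})\le1/b$ for $t\ge1$. Its initial responsibility defines the kick:

$$\kappa=\log_2\frac{2+2r_0(\text{coin})}{2+r_0(\text{coin})}\in[0,\tfrac12].\tag{4}$$

### 4.3 Simulation of the cascade

Put $\lg x=(\log_2x)/b$. We write $\approx$ and $\lesssim$ for equality and inequality up to an additive error $S^{O(1)}(\log b)/b$, uniformly in the stage and the admissible start. Each such relation below concerns a single iteration and is derived in a bounded number of steps. One number $\varepsilon=S^{O(1)}(\log b)/b$ therefore bounds all these errors, and we may assume $\varepsilon\le\delta/(100K)$.

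At stage $t$, consider the following counts in chain 1:

- $X_j$ is the count of the step from $\mathtt s$ to $\mathtt q_j$, and $Y_j$ that of the loop at $\mathtt q_j$.
- $X$ is the count of the step from $\mathtt s$ to $\mathtt o$, $Y$ that of the loop at $\mathtt o$, and $Z$ that of the step from $\mathtt o$ to $\mathtt f$.

The steps back to $\mathtt s$ also have counts $X_j$ and $X$. Put $p=\theta_1(\mathtt o,\mathtt o)$, $\bar p=\theta_1(\mathtt o,\mathtt s)$ and $p_0=\theta_0(\mathtt o,\mathtt o)$, and define

$$u=-\lg X_0,\qquad \sigma=K(u+1),\qquad \Gamma=\lg(X\bar p)-M\sigma,$$

$$z_j=\lg X_j+2ju,\qquad y_j=\lg Y_j+(2j+1)u,\qquad y=\lg p+u.$$

A prime denotes the value at the next stage.

We first compute $\lg$ of the ratio between the probabilities of a block in chains 1 and 0. Every short draw of a work string or of the target occurs in $w_0$, so in chain 0 it contributes $\approx0$. In chain 1, the same is true of the choice of chain, the step to `end`, and the steps into and out of $\mathtt h$ and $\mathtt d$, all of which occur in $w_1$. The total count at $\mathtt s$ has $\lg\approx0$, and $Y_j\le2X_j$ gives $\lg(X_j+Y_j)\approx\lg X_j$. With Eq. 3 we obtain, up to $\approx$,

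$$H:\ -1,\qquad D:\ -1+\kappa[t=0],\qquad A_0:\ -u,\qquad O_k\ (k\le 2K):\ \lg(X\bar p)+ky-ku,$$

$$A_j:\ z_j-2ju,\qquad B_j:\ y_j-(2j+1)u,\qquad C_j:\ 2y_j-z_j-(2j+2)u.$$

The last entry is $\lg(Y_j^2/X_j)$. This is where normalization supplies negative coefficients.

In each entry, the coefficient of $-u$ is the weight of the block. Writing $\omega(w)$ for $\lg$ of the odds of $w$, we therefore have

$$\begin{aligned}
\omega(\text{clock})&\approx-\sigma,\\
\omega(w_\ell)&\approx-2j\sigma+\ell(z)+2\textstyle\sum_{i\ge1,\,a_i<0}|a_i|y_i+\kappa[j=1,t=0]\qquad(\ell\in F_j),\\
\omega(W(B_j;2j+1,0))&\approx-(2j+1)\sigma+y_j,
\end{aligned}\tag{5}$$

and

$$\begin{gathered}
\omega(G_0)\approx\Gamma,\qquad \omega(G_1)\approx\Gamma-\sigma+y,\qquad \omega(G_2)\approx\Gamma-\sigma+2Ky+z_J-2,\\
\omega(w_*)\approx\Gamma+M\sigma+L\lg(p/p_0),\qquad \omega(w_0)\lesssim\Gamma-2\sigma.
\end{gathered}\tag{6}$$

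For the last relation, keep in $P_1(w_0)$ only the factors of $O_1$ and $(HA_0)^{(M+2)K}$, together with the factor $\theta_1(\mathtt s,\mathtt f)^2\le P_0(w_0)$.

We now show by induction that, at stage $t$,

$$u\ge t-\tfrac12,\qquad |z_j|\le u+1,\qquad |y_j|\le\varepsilon(t+1).\tag{7}$$

At stage 0, Eq. 1 puts $X_0$, $X_j$ and $Y_j$ in $[1/2,S]$ for $1\le j\le J$. Thus $u$, $z_j$ and $y_j$ are all $\approx0$.

Suppose Eq. 7 holds at stage $t$. Then $u+1\ge(t+1)/2$ and $|\ell(z)|\le2\Lambda(u+1)$. Hence every string of level $m$ in Eq. 5 has $\omega$ within $3\Lambda(u+1)=\sigma/4$ of $-m\sigma$. Since $X\le S$ and $y\le u$, Eq. 6 gives $\omega\le-(2J+2)\sigma+\sigma/4$ for the gates and $w_0$. All these strings have odds below 1, so $\lg r_{t+1}\approx\omega$ for each of them.

Each of $X_j'$ and $Y_j'$ is a sum of at most $S$ of these responsibilities. Its $\lg$ is therefore $\approx$ the largest $\omega$ of a string containing the draw, and this is attained at the lowest level that contains it. That level is 1 for $X_0$. Because $a_j\ge1$, it is $2j$ for $X_j$, where every string of that level contributes, and $2j+1$ for $Y_j$. We conclude that

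$$u'\approx\sigma,\qquad y_j'\approx y_j,\qquad
z_j'\approx\max_{\ell\in F_j}\Bigl(\ell(z)+2\sum_{i\ge1,\,a_i<0}|a_i|y_i\Bigr)+\kappa[j=1,t=0].\tag{8}$$

In particular $|z_j'|\le\sigma/4+\varepsilon\le u'+1$, and Eq. 7 holds at stage $t+1$. We also note that $\sigma\ge48$ at every stage, and $u\ge47$ from stage 1 on.

The error in the recurrence of Definition 2 is at most $\varepsilon+2\Lambda\varepsilon(t+1)\le\delta(t+1)$. So $z(t)$ is a $\delta$-run with kick $\kappa$.

### 4.4 The loss

At stage $t$, let $g_i$ be the sum of $r_{t+1}$ over the copies of $G_i$, and put $g_*=r_{t+1}(w_*)$. Then $\lg g_i\approx\omega(G_i)$, and

$$Y'=g_1+2Kg_2+Lg_*+r_{t+1}(w_0),\qquad X'+Z'=g_0+g_1+g_2+g_*+(L+1)r_{t+1}(w_0).\tag{9}$$

**Waiting.** Suppose $z_J(t)\le1-t$ for all $t<T$. We show by induction that, for $t\le T$, we have $r_t(w_*)\le1/2$ and $y\le\varepsilon(t+1)$ at stage $t$. For $t=0$ this follows from Eq. 1 and $y\le u$.

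Assume the statement for some $t<T$. Then $p_0\ge(L/2)/(2L+S)\ge1/5$. We claim that

$$L\lg(p/p_0)\le-(M+2)\sigma.$$

If $t=0$, Eq. 1 gives $X\ge30K$ and $Y\le2K+3$. So $p\le1/10$ and the left side is at most $-b^3$, while $\sigma\le2K$. If $t\ge1$, then $\lg(p/p_0)\le y-u+\lg5\le-(u+1)/2$, and $L\ge2K(M+2)$. The claim holds in both cases.

Thus $\omega(w_*)\lesssim\Gamma-2\sigma$, and $g_*\le1/2$. From $p'\le Y'/g_0$ and Eqs. 6, 8 and 9,

$$y'\le\max\{y,\ 2Ky+z_J-2,\ -\sigma\}+\varepsilon.$$

The middle term is at most $(2K\varepsilon-1)(t+1)\le0$. This completes the induction.

Under $\boldsymbol\theta^{(t)}$ with $t\le T$, both $w_*$ and $w_0$ therefore have $P_1\le P_0$. The product of their probabilities is at most $4\,\theta_0(\mathtt o,\mathtt o)^L\theta_0(\mathtt o,\mathtt f)^L\le4^{1-L}$. Hence

$$\mathcal L(\boldsymbol\theta^{(t)})\ge\frac{2L-2}{3L+O(b^3)}\ge\frac12.$$

**Firing.** Suppose now that $z_J(t)/t\to\infty$. By Eq. 6 and $y\le u$, we always have $g_1\le g_0$ and $(L+1)r_{t+1}(w_0)\le g_0$. Eq. 9 gives

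$$\frac{p'}{1-p'}\ \ge\ \frac{g_1+2Kg_2+Lg_*}{3g_0+g_2+g_*}\ \ge\ \frac{g_1+2Kg_2}{3g_0+g_2},$$

where the second inequality holds because the last fraction is at most $L$.

Call a stage *open* if $g_2\ge g_0$. At an open stage, $p'\ge0.9$. At any other stage, $p'\ge\max(g_1,g_2)/(5g_0)$, so that

$$y'\ge\max\{y,\ 2Ky+z_J-2\}-\varepsilon.$$

Assume that only finitely many stages are open. By the first term, $y$ eventually decreases at most linearly in $t$. Since $z_J(t)/t\to\infty$, the second term then gives $y\ge1$ and $y'\ge2Ky$ for all large $t$. But $y\le u$, and $u/K^t$ is bounded by Eq. 8. This is a contradiction.

So there is an open stage after which $z_J\ge2$ forever. At the next stage $p\ge0.9$, hence $y\approx u$ and $\lg(g_2/g_0)\gtrsim2Ku-\sigma=K(u-1)$. That stage is open too. By induction, $p\ge0.9$ at all late stages.

At every stage we have $p_0\le0.6$ by Eq. 2, and $X\ge r_t(w_*)$. Also $\bar p\ge1/(2L+1)$, because $Y,Z\le LX$. By Eq. 6, the odds of the target at a late stage $t$ are at least

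$$2^{-b}\,1.5^L\,r_t(w_*)\ \ge\ 4L\,r_t(w_*).$$

So $r_{t+1}(w_*)\ge\min\{1/2,\,2Lr_t(w_*)\}$. The responsibility of the target reaches $1/2$, and one iteration later it is at least $1-1/L$.

Consider the counts formed at that point. Let $\boldsymbol\theta^\dagger$ give the value $1-1/L$ to $\theta_1(\mathtt o,\mathtt o)$, $\theta_0(\mathtt o,\mathtt f)$ and $\theta_0(\mathtt f,\mathtt o)$, and spread the remaining mass of every switch evenly. These three draws have total count at most $4L$. All other draws have total count $O(b^3)$ and probability at least $b^{-5}$. The expected complete-data log-likelihood at $\boldsymbol\theta^\dagger$ is thus at least $-O(b^3\log b)$.

The M-step maximizes this expectation, which is a lower bound for the log-likelihood. The next iterate therefore has loss $O((\log b)/b)\le1/n$. We have proved the following.

**Proposition 1.** *The data of Sec. 4.1 can be built in time polynomial in $\sum_j|F_j|$, $\Lambda$, $1/\delta$ and $n$. For the full and the pruned program, every admissible start determines a $\delta$-run with the kick of Eq. 4. Each $z(t)$ is continuous in the start, and:*

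1. *if $z_J(t)\le1-t$ for all $t<T$, then $\mathcal L(\boldsymbol\theta^{(T)})\ge1/2$;*
2. *if $z_J(t)/t\to\infty$, then $\mathcal L_\infty\le1/n$.*

## 5 Complexity

We now program cascades. We first rescale them so that their errors become summable, and then build exact integer arithmetic.

### 5.1 Machines

A *signal* is an expression built from registers and integer constants with $+$, $-$, $\max$ and $\min$. In every signal used below, the length and the constants are bounded by an absolute constant.

**Definition 4.** *A* machine *is a list of registers $v_1,v_2,\dots$ together with a signal* out. *The first register has the rule $v_1\leftarrow4v_1$. Every other register has a rule*

$$v_j\leftarrow\max_\lambda(\lambda v_j+g_{j,\lambda}),$$

*where $\lambda$ ranges over a nonempty subset of $\{\frac12,1,2,4\}$ and the signals $g_{j,\lambda}$ use only earlier registers. In a $\nu$-run with kick $\kappa$, we have $|v_j(0)|\le\nu$, and $v_j(t+1)$ is within $\nu(2/3)^t$ of the value of its rule at time $t$ plus $\frac\kappa2[j=1,t=0]$.*

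We translate a machine into a cascade. Let $F_2=\{2z_2+1\}$ and $U=z_2+1$. In a $\delta$-run, $|U(t+1)-2U(t)|\le\delta(t+1)$. Hence $U(t)/2^t$ converges, uniformly over runs, to some $\gamma$ with

$$|\gamma-1|\le3\delta,\qquad |U(t)-\gamma2^t|\le\delta(t+2).$$

We represent $v_j(t)$ as $\hat v_j(t)/(\gamma2^t)$, starting with $\hat v_1=z_1$. For a signal $g$, let $\hat g$ be obtained by replacing each $v_i$ with $\hat v_i$ and each constant $a$ with $aU$.

By induction on expressions, $\hat g$ is a difference of two maxima of integer affine forms. Passing to a common subtrahend, write $2\hat g_{j,\lambda}=\phi_\lambda-\psi$, where $\phi_\lambda$ and $\psi$ are such maxima. Append two cascade coordinates, in this order:

$$z^-\leftarrow z^-+\psi,\qquad z^+\leftarrow\max_\lambda\bigl(2\lambda z^++(1-2\lambda)z^-+\phi_\lambda\bigr).$$

Both satisfy Definition 2. Their difference $\hat v_j=z^+-z^-$ follows the rule $\hat v_j\leftarrow2\max_\lambda(\lambda\hat v_j+\hat g_{j,\lambda})$. Dividing by $\gamma2^{t+1}$ gives the rule for $v_j$ with error $O(\delta(t+2)2^{-t})$. The kick becomes $\kappa/(2\gamma)=\kappa/2+O(\delta)$. So we obtain a $\nu$-run when $\delta$ is a small constant multiple of $\nu$.

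For a signal $g$, the *counter* $\mathsf I(g)$ is a new register with rule $v\leftarrow v+g$. At time $t$ it is within $4\nu$ of $\sum_{i<t}g(i)$. Add the register $v=\mathsf I(\mathrm{out})$ to the machine, and end the cascade with $F_J=\{z_J+\hat v-2U\}$.

While $v\le1/2$, the increment of $z_J$ is at most $-1.5\gamma2^t+3\delta(t+2)\le-1$. If instead $v\to\infty$, then $z_J$ grows at least exponentially. Proposition 1 now yields:

**Proposition 2.** *Fix a sufficiently small $\nu>0$. From a machine and $n$, one can build data in polynomial time such that every admissible start determines a $\nu$-run with the kick of Eq. 4. Each $v_j(t)$ is continuous in the start, and:*

1. *if $\mathrm{out}(t)=0$ for all $t<T$, then $\mathcal L(\boldsymbol\theta^{(T)})\ge1/2$;*
2. *if $\mathrm{out}(t)=1$ for all large $t$, then $\mathcal L_\infty\le1/n$.*

### 5.2 Arithmetic

Put $\chi(x)=\min(1,\max(0,3x-1))$. If $x$ is within $1/3$ of an integer $k$, then $\chi(x)=[k\ge1]$ exactly. A *step at $T$* is a signal equal to $[t\ge T]$. A signal *holds $N$ from $T$* if it is within $1/100$ of $N$ at all times $t\ge T$.

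Suppose that $\tau$ is a step at $T$, and that signals $\tilde x,\tilde y$ hold integers $x,y\ge0$ from $T$. We construct *instructions* that operate on them.

Put $T_1=T+4(x+y)$ and $k=t-T_1$. For $m\in\{0,\ x,\ y,\ x+y,\ x+y+1,\ 2x+2y\}$, let $\tilde m$ be the same expression in $\tilde x,\tilde y$. Then

$$\tau_m=\min\bigl(\tau,\ \chi(\mathsf I(\tau)-4\tilde x-4\tilde y-\tilde m+1)\bigr)$$

is a step at $T_1+m$. For $\lambda\in\{1,2,4\}$, let $R_{\lambda,m}$ be a register with the rule

$$v\leftarrow\max(v/2,\ \lambda v+2\tau_m-1).$$

Before the step, the first branch is the larger, and induction gives $|v(t)|\le6\nu(2/3)^t$ for $t\le T_1+m$. From the step on, the second branch is the larger. Since $(2/3)^4<1/5$, for $k\ge0$ we get

$$\Bigl|R_{\lambda,m}-\sum_{0\le i<k-m}\lambda^i\Bigr|\le\mu\,\lambda^{\max(0,k-m)},\qquad \mu=9\nu\,5^{-(x+y)}.\tag{10}$$

The wait until $T_1$ has made the errors exponentially small in the operands. We use this in five instructions.

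**Sum and truncated difference.** The counter $\mathsf I(\tau_0-\tau_{x+y})$ ends within $4\nu$ of $x+y$. The counter $\mathsf I(\max(0,\tau_y-\tau_x))$ ends within $4\nu$ of $x\mathbin{\dot-}y=\max(0,x-y)$.

**Square.** Take $\mathsf I(\max(0,R_{1,0}-2R_{1,x}))$. The times with $k<0$ contribute $O(\nu)$ in total. For $0\le k\le2x$, the summand is within $3\mu$ of $\min(k,2x-k)$. For $k>2x$ it is exactly 0. The counter ends at $x^2+O(\nu)$.

**Exponential.** Take $\mathsf I(\max(0,R_{2,0}-3R_{4,x}))$. Again the times with $k<0$ contribute $O(\nu)$. For $0\le k\le2x$, the summand is within $4\mu2^k$ of $2^k-4^{\max(0,k-x)}\ge0$. These errors sum to at most $8\mu4^x=O(\nu)$. For $k>2x$ we have $2^k\le4^{k-x}/2$, so the summand is exactly 0 by Eq. 10. The counter ends within $O(\nu)$ of

$$E(x)=\sum_{k=0}^{2x}\bigl(2^k-4^{\max(0,k-x)}\bigr)=\tfrac23(4^x-1)-x.$$

**Quotient.** For $0\le k\le x+y$, the counter $a=\mathsf I(R_{1,0}-R_{1,y})$ is within $O(\nu)$ of $a_k=\sum_{0\le i<k}\min(i,y)$. Hence $\mathsf I(\min(\tau_0-\tau_{x+y+1},\ \chi(\tilde x-2a+1)))$ ends within $4\nu$ of

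$$Q(x,y)=\bigl|\{k\mid0\le k\le x+y,\ 2a_k\le x\}\bigr|.$$

In all five instructions the operands occur only inside $\chi$, so their errors are not passed on. We may therefore fix an absolute constant $\nu$ for which every result is held from $T'=T+6(x+y)+1$.

The signal $\tau'=\chi(\mathsf I(\tau_{2x+2y}))$ is a step at $T'$, and starts the next instruction. Moreover, with no assumption on $\tilde x$ or $\tilde y$, if any signal $\tau$ vanishes for $t<N$, then $\tau'$ vanishes for $t\le N$.

For $y\ge1$ and $k\ge y$ we have $a_k=y(y-1)/2+(k-y)y$. Consequently

$$\lfloor x/y\rfloor=Q(2x+y^2-y,\,y)-y-1,\qquad xy=\bigl((x+y)^2-x^2-y^2\bigr)/2,$$

$$4^x=3(E(x)+x)/2+1,\qquad 2^x=4^{\lfloor x/2\rfloor}\bigl(1+x-2\lfloor x/2\rfloor\bigr).$$

The convention $\lfloor x/0\rfloor=0$ is obtained from $\min(y,1)\lfloor x/\max(y,1)\rfloor$, where $\min$ and $\max$ are expressed by $+$ and $\mathbin{\dot-}$.

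By the theorems of Mazzanti and Marchenkov [13, 14], *every elementary function on the non-negative integers is a composition of constants, projections, $x+y$, $x\mathbin{\dot-}y$, $xy$, $\lfloor x/y\rfloor$ and $2^x$.* This gives:

**Proposition 3.** *Every elementary function is computed by a fixed nonempty sequence of instructions. In every $\nu$-run, given a step and signals holding the arguments from that step, the sequence produces a later step and a register holding the value from that later step.*

### 5.3 Number of iterations and prediction

The constant signal 1 is a step at 0 and holds 1. Starting from it, $O(n)$ instructions compute $\mathrm{tower}(n)$. Apply one more instruction to this number, and let out be its final step, which comes after time $\mathrm{tower}(n)$. Proposition 2 and the probabilities in Sec. 4.1 give our first result.

**Theorem 1.** *For every $n$, one can construct in time polynomial in $n$ observed data on which, from every admissible start,*

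$$\mathcal L(\boldsymbol\theta^{(t)})\ge\tfrac12\quad\text{for all }t\le\mathrm{tower}(n),\qquad\text{and}\qquad\mathcal L_\infty\le\tfrac1n.$$

*For the full two-chain program, this happens from a random start with probability at least $4^{-5}-o(1)$. For the pruned program, it happens with probability at least $1-1/n$, and from every nearly uniform start.*

Since the loss is non-negative, this limit is within $1/n$ of the global optimum. The usual stopping rule misses it. The log-likelihood can rise by only $n^{O(1)}$ in total, so one of the first $\mathrm{tower}(n)$ iterations gains at most $n^{O(1)}/\mathrm{tower}(n)$.

One might hope to find the limit without performing the iterations. Let $\mathrm{halt}(e,N)$ be 1 if Turing machine $e$ halts on the empty input within $N$ steps, and 0 otherwise. This function is elementary [8]. Build $e$ by $O(\log e)$ additions, build $\mathrm{tower}(m)$, and compute $\mathrm{halt}(e,\mathrm{tower}(m))$ by Proposition 3. If $\tau'$ is the final step and $v$ holds the result, put $\mathrm{out}=\min(\tau',\chi(v))$. This signal is eventually 1 if the result is 1, and identically 0 otherwise.

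TOWER is the class of problems solvable in time $\mathrm{tower}(f(\cdot))$ for some elementary $f$ [18]. Each of them reduces in elementary time to evaluating $\mathrm{halt}(e,\mathrm{tower}(m))$, and by the time hierarchy theorem some of them have no elementary algorithm. The uniform start is admissible for the pruned program. For the full program, an admissible start is obtained by giving the five favored parameters the value $1/3$ and spreading all remaining mass evenly. Proposition 2 with $n=100$ therefore yields:

**Theorem 2.** *Given a full two-chain program, observed data and a positive rational start, distinguishing $\mathcal L_\infty\le1/100$ from $\mathcal L_\infty\ge1/2$ is TOWER-hard under elementary reductions. The same holds for general two-chain programs with the uniform start. In particular, no algorithm of elementary running time approximates $\mathcal L_\infty$ within $1/5$.*

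This needs no complexity-theoretic assumption. The same question about the *optimal* loss is in PSPACE [7]. So predicting EM is provably harder than the estimation problem for which EM is a heuristic.

### 5.4 Random restarts

We finally let the start choose the number $N$. Fix a rational $\rho\in(0,1/2]$, and use the pruned program with $n=100$. Let the second register have the rule $v_2\leftarrow4v_2+1$, and put

$$g=40v_1-3v_2-1,\qquad \tau=\chi(g),\qquad \beta=\max\bigl(0,\min(1,\,12g-3,\,9-12g)\bigr).$$

Thus $\beta=1$ when $1/3\le g\le2/3$, and $\beta=0$ unless $1/4<g<3/4$. Attach the instructions for $\mathrm{halt}(e,\cdot)$, with first step $\tau$ and argument $\mathsf I(1-\tau)$. With $\tau'$ the final step and $v$ the result, put

$$\mathrm{out}=\min\bigl(\tau',\ \chi(v),\ \chi(1-\mathsf I(\beta))\bigr).$$

The last term blocks the output when $\tau$ takes a value other than 0 or 1.

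In a run, $g(0)=-1+O(\nu)$ and $g(1)=20\kappa-4+O(\nu)$. For $t\ge1$, $g(t+1)=4g(t)+O(\nu(2/3)^t)$. Hence $g(t)/4^t$ converges uniformly to a continuous function $\xi$ of the start, and

$$\xi=5\kappa-1+O(\nu),\qquad g(t)=4^t\xi+O(\nu)\quad(t\ge1).\tag{11}$$

We take $\nu$ small enough that all these errors are below $1/100$.

**Suppose that $e$ never halts.** Take any start in $\Theta_\rho$, and let $N$ be the first time with $g(N)>1/3$. There are three cases.

- If there is no such time, then $\tau$, and hence $\tau'$, vanishes identically.
- If $g(N)\le2/3$, then $\tau'$ vanishes for $t\le N$. Since $\beta(N)=1$, the last term of out vanishes for $t>N$.
- If $g(N)>2/3$, then $g$ stays above $2/3$. So $\tau$ is a step at $N$, and $\mathsf I(1-\tau)$ holds $N$ from $N$. The instructions correctly compute the value 0.

In every case out is identically 0, and the loss never falls below $1/2$.

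**Suppose that $e$ halts within $N\ge1$ steps.** The initial odds of the coin are $(\theta_1(\mathtt d,\mathtt d)/\theta_0(\mathtt d,\mathtt d))^{b^2}$, up to a factor $|\Sigma|^{16}$. On $\Theta_\rho$, the ratio in parentheses attains both $(1+\rho)/(1-\rho)$ and its reciprocal. In the construction, choose $b$ large in terms of $\rho$ as well. This choice does not depend on $N$. By Eq. 4, $\Theta_\rho$ then contains a start with $\kappa\le0.1$ and one with $\kappa\ge0.4$.

By Eq. 11, $\xi<0$ at the first and $\xi>1/2$ at the second. As $\Theta_\rho$ is convex, the starts with

$$0.85<4^N\xi<0.95$$

form a nonempty relatively open set, which has positive measure. For these starts, $g(t)<1/4$ when $t<N$, and $g(t)>3/4$ when $t\ge N$. So $\beta$ vanishes identically and $\tau$ is a step at $N$. The signal out is eventually 1, and $\mathcal L_\infty\le1/100$.

This reduces the halting problem to the success of restarts. For the matching upper bound, consider any two-chain program and data of positive likelihood. The starts in $\Theta_\rho$ from which some iterate has loss below $1/4$ form a relatively open set. This set has positive measure exactly when it contains a rational point, and such a point can be searched for in exact arithmetic. We therefore obtain:

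**Theorem 3.** *Fix a rational $\rho\in(0,1/2]$. Given a two-chain program and observed data, it is undecidable whether EM, started uniformly at random in $\Theta_\rho$, reaches a loss below $1/4$ with positive probability. The problem is complete for the recursively enumerable sets. It remains undecidable under the promise that either $\mathcal L_\infty\le1/100$ with positive probability, or $\mathcal L_\infty\ge1/2$ from every start in $\Theta_\rho$.*

For a given number of iterations, the existence of a successful start is decidable in the existential theory of the reals [7]. Hence, on the instances where success is possible, no computable function of the input size bounds the number of iterations needed by even the best start in $\Theta_\rho$.

## 6 Conclusion

Finite acyclic support graphs make each EM iteration cheap, but they put no elementary bound on the time that learning takes. We have shown this for a mixture of two Markov chains, together with TOWER-hardness of predicting the limit and undecidability of the success of random restarts. The lower bounds carry over to the graphical EM, Baum-Welch and Inside-Outside algorithms, whose iterates coincide on this model.

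These are worst-case results for exact, unsmoothed EM. Floating-point underflow or positive pseudo-counts would destroy the small counts on which the construction relies. We have not proved an upper bound for prediction from a single rational start, and whether that problem is decidable remains open.
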